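\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\ob}{\bar\omega}

\begin{document}
\title[Spitzer-type formulas for level-dependent rates]{Which level-dependent bankruptcy rates admit a Spitzer-type formula?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an insurance risk model in which bankruptcy occurs at a rate $\omega(y)$ that is nondecreasing in the deficit $y\in\R$, and we construct a dual queueing/inventory model. The input is a L\'evy process which may have jumps of both signs. In classical Wiener-Hopf theory, the transform of the probability of survival up to an exponential time is a smooth function of finitely many integrals of the one-dimensional distributions of the input. We prove that a formula of this kind, valid for all inputs, exists if and only if $\omega$ is a single step, an exponential or a logistic function. For the logistic rate we give the formula, and we express the law of the accumulated hazard at a fixed time through two independent exponential functionals. The underlying results concern a random walk observed with i.i.d.\ noise. The identities of Spitzer, of Wendel and Port, and of Sparre Andersen all extend to logistic noise. The first two extend, for all step distributions, to no other nondegenerate noise.

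\medskip
\noindent Keywords: insurance risk, Omega model, queueing/inventory model, duality, Wiener-Hopf technique, Spitzer's identity, perturbed random walk, logistic distribution.

\medskip
\noindent 2020 Mathematics Subject Classification: 60G50, 60G51, 60K25, 91G05, 47A68.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with two stochastic models in which a hard boundary is replaced by a level-dependent rate. In the insurance risk model of Albrecher, Gerber and Shiu \cite{AGS} and Albrecher and Lautscham \cite{AL}, a company with deficit $y$ stays in business, but goes bankrupt at rate $\omega(y)$. In the queueing/inventory model of \cite{ABEK,BEJ}, an idle server produces to stock, and a stock of size $y$ is removed at rate $\omega(y)$.

Boxma, Essifi and Janssen \cite{BEJ} solved both models by Wiener-Hopf factorization, for general claim sizes and service requirements, when $\omega$ is constant on $(0,\infty)$. For a linear rate the method no longer closed. They had to assume a rational transform, and completed the calculation for exponential service requirements. They also asked for a queueing/inventory model that is dual to the risk model. Their work raises a basic question: \emph{for which level-dependent rates does Wiener-Hopf theory still give a solution, without assumptions on the input?}

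If the jumps have only one sign, the risk model with a general rate has been reduced to a Volterra equation by Li and Palmowski \cite{LP}; see also \cite{NP,Vid}. For a general L\'evy input we know of two solved cases. The first is a rate with a single step. It covers classical ruin and observation at Poisson epochs, and is solved by Spitzer's identity \cite{Spi}; see \cite{AI,Ber,BM}. The second is the exponential rate. There the accumulated hazard is an exponential functional, whose Mellin transform was found by Patie and Savov \cite{PS}, following Maulik and Zwart \cite{MZ}; see the survey \cite{MS}. In both cases the solution is built from a few integrals of the one-dimensional distributions of the input.

The main contributions of this paper are the following.

(i) We find all nondecreasing rates with this property (Theorem~\ref{thm:main}). Suppose that the transform of the probability of survival up to an exponential time is a twice continuously differentiable function of finitely many such integrals, for all compound Poisson inputs with jumps of either sign. Then $\omega$ is a single step, an exponential or a logistic function. No smoothness, growth or moment condition is imposed on $\omega$. In particular, there is no such formula for the linear rate.

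(ii) We solve the logistic case for every L\'evy input (Theorem~\ref{thm:levy}). Logistic hazards are a standard tool in empirical bankruptcy prediction \cite{Shu}. The solution is Spitzer's formula, with the indicator $1_{\{y>0\}}$ replaced by $1/(1-e^{-\gamma y})$ and with an explicit prefactor. It also solves both models of \cite{BEJ}, with general claim sizes and service requirements, when the rate is logistic on $(0,\infty)$.

(iii) A bounded rate amounts to observing a random walk with i.i.d.\ noise, which gives a perturbed random walk in the sense of \cite{AG}. We show that logistic noise preserves, besides Spitzer's identity, the identity of Wendel \cite{Wen} and Port \cite{Por} for order statistics and the equivalence principle of Sparre Andersen \cite{SA} (Theorems~\ref{thm:spitzer} and~\ref{thm:direct}). Each of the first two, if required for all step distributions, characterizes the logistic law among nondegenerate noise distributions (Corollary~\ref{cor:char}). In continuous time we obtain a logistic version of the quantile identity of Dassios \cite{Das}.

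(iv) For every finite nondecreasing rate we construct the dual queueing/inventory model asked for in \cite{BEJ}. This step is elementary, and is an instance of the duality of \cite{AS,Sie}.

The negative half of (i) uses jumps of both signs, an exponential time horizon, and the class of formulas in Definition~\ref{def:solv}. It does not exclude series or nested integrals, nor formulas that hold only for one-sided input or only for the infinite horizon.

Several of our tools are borrowed. The integral equation of the logistic case is an ``equation of smooth transition'', which Cherskii \cite{Che} reduced to a boundary value problem on a strip. The resulting difference equation is the one that governs exponential functionals, and Theorem~\ref{thm:spitzer} is closely related to \cite{PS}; see Remark~\ref{rem:expfun}. In Section~\ref{sec:direct} we combine the classical sorting of increments by the sign of the position \cite{Ber93,ERY} with Rubin's exponential embedding of an urn \cite{Dav}.

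Section~\ref{sec:model} describes the two models, and Section~\ref{sec:eq} contains their duality and the main equations. The logistic rate is treated in Section~\ref{sec:logistic} and the classification in Section~\ref{sec:general}. Section~\ref{sec:direct} returns to the logistic case with probabilistic arguments. The functional equation behind the classification is solved in the appendix.

\section{Model description}\label{sec:model}

Throughout, $Y$ is a real L\'evy process with $Y_0=0$ and $\E e^{i\theta Y_t}=e^{t\kappa(\theta)}$. It represents offered work minus capacity, or claims minus premiums. A \emph{rate} is a nondecreasing, left-continuous function $\omega:\R\to[0,\infty]$ that is not identically zero and has $\omega(-\infty)=0$. The last condition is a normalization, since adding a constant to $\omega$ only multiplies the survival probability up to time $t$ by an exponential factor. We write
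\[
\ob:=\omega(+\infty),\qquad \sigma(y):=\frac1{1+e^{-y}} .
\]
A random variable with distribution function $\sigma$ is called standard logistic. Its characteristic function is $\pi\theta/\sinh\pi\theta$. It has the law of $\log(E/E')$, where $E$ and $E'$ are independent and $\exp(1)$ distributed.

\subsection{Queueing/inventory model}\label{sub:queue}
Let $\omega$ be finite. The workload $W_t$ is real, and a negative workload is inventory. Buyers arrive at the points $(T_j,y_j)$ of a Poisson process on $(0,\infty)\times\R$ with intensity $dt\,d\omega(y)$, independent of $Y$. Buyer $j$ takes all inventory in excess of $y_j$, so at time $T_j$ the workload $W$ is replaced by $\max(W,-y_j)$. If $y_j<0$, this may include placing a backorder. Otherwise $W$ has the same increments as $Y$. Thus
\begin{equation}\label{eq:W}
W_t=\max\Big\{W_0+Y_t,\ \sup_{j:\,T_j\le t}\,(Y_t-Y_{T_j}-y_j)\Big\}.
\end{equation}
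At inventory level $y$, removals occur at rate $\omega(y)$, as in \cite{BEJ}. The difference is that a removal need not reset the inventory to zero. For $\omega(y)=a\max(y,0)$, it leaves a uniformly distributed fraction behind.

\subsection{Insurance risk model}
The surplus is $C_t=x-Y_t$, and the bankruptcy time $\tau$ satisfies
\[
\PP_x(\tau>t\mid Y)=\exp\Big(-\int_0^t\omega(Y_s-x)\,ds\Big).
\]
For $q>0$ let $e_q$ be an independent $\exp(q)$ time. We set $F_q(x):=\PP_x(\tau>e_q)$ and $F_0(x):=\PP_x(\tau=\infty)$. These functions are nondecreasing in $x$, and our object of study is
\[
\phi_q(\theta):=\int_\R e^{i\theta x}\,dF_q(x),\qquad\theta\in\R .
\]

\section{Main equations}\label{sec:eq}

\subsection{Queueing model}
\begin{proposition}\label{prop:dual}
Let $\omega$ be a finite rate and $W_0=w\in\R$. Then
\[
\PP(W_t\le x)=\PP_x(\tau>t,\ C_t\ge w),\qquad x\in\R,\ t\ge0 .
\]
If $Y_t\to-\infty$ a.s., then $\PP(W_t>x)\to\PP_x(\tau<\infty)$ as $t\to\infty$.
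\end{proposition}

\begin{proof}
By \eqref{eq:W}, $W_t\le x$ if and only if $w+Y_t\le x$ and no buyer with $T_j\le t$ has $y_j<Y_t-Y_{T_j}-x$. Given $Y$, the second event has probability $\exp(-\int_0^t\omega(Y_t-Y_s-x)\,ds)$. Reversing the increments of $Y$ on $[0,t]$ gives the first claim, and the second follows from it.
\end{proof}

So $F_0$, when it is a proper distribution function and $Y_t\to-\infty$, is the steady-state workload distribution. If $\omega=\ob1_{(0,\infty)}$, then all $y_j$ vanish and our queue is that of \cite{BEJ}. For a constant rate and unit premium rate, the two models of \cite{BEJ} are therefore dual in this sense.

\subsection{Insurance model}
We need two descriptions of $F_q$ for $q>0$.

First let $\ob<\infty$. Inspect the surplus at the epochs $T_j$ of a Poisson process of rate $\ob$, and declare bankruptcy if $Y_{T_j}+\xi_j>x$. Here $\xi_0,\xi_1,\dots$ are i.i.d., independent of everything else, with $\PP(\xi_j>-y)=\omega(y)/\ob$. By thinning, this gives the correct bankruptcy rate. Put $z=\ob/(q+\ob)$. With probability $(1-z)z^n$ there are $n$ inspections before $e_q$, and given this the first $n$ intervals are i.i.d.\ $\exp(q+\ob)$. Let $S$ be a random walk with $S_0=0$ and steps distributed as $Y_{e_{q+\ob}}$, and let
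\begin{equation}\label{eq:M}
M_n:=\max_{0\le j\le n}(S_j+\xi_j).
\end{equation}
Splitting off the first step, we obtain
\begin{equation}\label{eq:phiM}
\phi_q(\theta)=\frac{\ob}{q+\ob-\kappa(\theta)}\,(1-z)\sum_{n\ge0}z^n\,\E e^{i\theta M_n}.
\end{equation}

Next let $\omega$ be any rate, and let $Y$ be a compound Poisson process without drift, with L\'evy measure $\nu$. Conditioning on the first event gives
\[
F_q(x)=\frac{q+\int F_q(x-y)\,\nu(dy)}{q+\nu(\R)+\omega(-x)} .
\]
With $G(x):=q/(q+\omega(-x))$ and $\Delta_yf(x):=f(x-y)-f(x)$, this reads
\begin{equation}\label{eq:CP}
F_q=G+\frac Gq\int\Delta_yF_q\;\nu(dy).
\end{equation}

\section{Analysis for $\omega(\cdot)$ logistic}\label{sec:logistic}

In this section
\begin{equation}\label{eq:logistic}
\omega(y)=\ob\,\sigma(\gamma(y-d)),\qquad 0<\ob,\gamma<\infty,\quad d\in\R .
\end{equation}
Then $\gamma(\xi_j+d)$ is standard logistic.

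\subsection{The random walk}
\begin{theorem}\label{thm:spitzer}
Let $S$ be any real random walk with $S_0=0$, and let the $\xi_j$ in \eqref{eq:M} be i.i.d.\ standard logistic and independent of $S$. For $|z|<1$ and $\theta,\eta\in\R$,
\begin{equation}\label{eq:spitzer}
\sum_{n\ge0}z^n\,\E e^{i\theta M_n+i\eta S_n}
=\frac{\pi\theta}{\sinh\pi\theta}\,
\exp\Big(\sum_{n\ge1}\frac{z^n}n\,\E\Big[e^{i\eta S_n}\frac{e^{(1+i\theta)S_n}-1}{e^{S_n}-1}\Big]\Big).
\end{equation}
Here and below, quotients are defined at zero by continuity.
\end{theorem}

\begin{proof}
Both sides are analytic in $|z|<1$, so we may take $|z|$ small. Let $F(x)=\sum_nz^n\E[e^{i\eta S_n};M_n\le x]$. Splitting off the first step gives
\[
F(x)=\sigma(x)A(x),\qquad A(x):=1+z\,\E[e^{i\eta S_1}F(x-S_1)].
\]
Since $e^{-x}\sigma(x)=1-\sigma(x)$, the function $\tilde F(x):=e^{-x}F(x)$ equals $(1-\sigma(x))A(x)$. Hence
\begin{equation}\label{eq:FFA}
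F+\tilde F=A .
\end{equation}
The function $A$ has bounded variation. So the variation of $F$ on $(-\infty,-x]$ and that of $\tilde F$ on $[x,\infty)$ are $O(e^{-x})$. For $-1<\re s<0$ define
\[
P(s):=-\frac{\sin\pi s}{\pi}\int_\R e^{sx}F(x)\,dx .
\]
Integration by parts gives
\[
P(s)=\frac{\sin\pi s}{\pi s}\int e^{sx}\,dF(x)=\frac{\sin\pi s}{\pi(s+1)}\int e^{(s+1)x}\,d\tilde F(x).
\]
The first integral is bounded and continuous for $-\frac12\le\re s\le0$, and the second for $-1\le\re s\le-\frac12$. Thus $P$ is analytic in the strip, continuous on its closure, and $O(e^{\pi|\im s|})$. Taking Fourier-Stieltjes transforms in \eqref{eq:FFA}, we get
\begin{equation}\label{eq:diff}
P(s-1)=\big(1-z\,\E e^{(s+i\eta)S_1}\big)P(s),\qquad\re s=0 .
\end{equation}
Now let
\[
L(s):=\sum_{n\ge1}\frac{z^n}n\,\E\Big[e^{i\eta S_n}\frac{e^{(1+s)S_n}-1}{e^{S_n}-1}\Big].
\]
On the closed strip, the quotient is bounded by an absolute constant times $1+|s|$. So $L$ is analytic inside the strip and continuous on its closure, and $|L(s)|\le1+|s|$ if $|z|$ is small. For $\re s=0$,
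\[
L(s)-L(s-1)=\sum_{n\ge1}\frac{z^n}n\,\E e^{(s+i\eta)S_n}=-\log\big(1-z\,\E e^{(s+i\eta)S_1}\big).
\]
By \eqref{eq:diff} and Morera's theorem, $Pe^{-L}$ extends to an entire function of period $1$. It is $O(e^{(\pi+1)|\im s|})$, and $\pi+1<2\pi$. Hence its Laurent series in $e^{2\pi is}$ reduces to a constant. As $P(0)=(1-z\E e^{i\eta S_1})^{-1}=e^{L(0)}$, this constant is $1$. Finally take $s=i\theta$.
\end{proof}

\begin{remark}\label{rem:expfun}
If the $E_j$ are i.i.d.\ $\exp(1)$, then $\PP(M_n\le x)=\E\exp(-e^{-x}\sum_{j\le n}E_je^{S_j})$. For geometric $n$ the sum is the exponential functional of a killed compound Poisson process. The case $\eta=0$ of \eqref{eq:spitzer} can therefore also be read as a form of the Mellin transform in \cite{PS}; compare the integral representation in \cite[Section 2]{MS}.
\end{remark}

\subsection{Insurance and queueing model}
Set
\[
b_\theta(y):=\frac{e^{i\theta y}-1}{1-e^{-\gamma y}} .
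\]

\begin{theorem}\label{thm:levy}
For the rate \eqref{eq:logistic}, every L\'evy process $Y$ and every $q>0$,
\begin{multline}\label{eq:levy}
\phi_q(\theta)=\frac{\ob\,e^{-i\theta d}}{q+\ob-\kappa(\theta)}\;\frac{\pi\theta/\gamma}{\sinh(\pi\theta/\gamma)}\\
\times\exp\Big(\int_0^\infty\frac{e^{-qt}-e^{-(q+\ob)t}}t\,\E\,b_\theta(Y_t)\,dt\Big).
\end{multline}
If $Y_t\to-\infty$ a.s., then \eqref{eq:levy} also holds for $q=0$, and $\phi_0$ is the characteristic function of the steady-state workload in the queue of Subsection~\ref{sub:queue}.
\end{theorem}

\begin{proof}
By scaling and shifting we may take $\gamma=1$ and $d=0$. The quotient in \eqref{eq:spitzer} equals $1+b_\theta(S_n)$, and the term $1$ cancels the factor $1-z$ in \eqref{eq:phiM}. Moreover, $S_n$ is distributed as $Y$ at an Erlang$(n,q+\ob)$ time, and
\[
\sum_{n\ge1}\frac{z^n}n\,\frac{(q+\ob)^nt^{n-1}}{(n-1)!}\,e^{-(q+\ob)t}=\frac{e^{-qt}-e^{-(q+\ob)t}}t .
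\]
This proves \eqref{eq:levy}.

Now let $Y_t\to-\infty$. Locally uniformly in $\theta$, we have $|b_\theta(y)|\le C\min(1,e^y)$. By Rogozin's criterion \cite[Theorem VI.12]{Ber}, $\int_1^\infty t^{-1}\PP(Y_t\ge0)\,dt<\infty$. Also $\int_0^\infty\E[e^{Y_t};Y_t<0]\,dt<\infty$, because the expected time that a transient L\'evy process spends in an interval of length $1$ is uniformly bounded. So, as $q\downarrow0$, the right side of \eqref{eq:levy} converges to its value at $q=0$. This limit is continuous in $\theta$ and equals $1$ at $\theta=0$. Since $F_q\downarrow F_0$, L\'evy's continuity theorem and Proposition~\ref{prop:dual} finish the proof.
\end{proof}

\begin{remark}\label{rem:limits}
The known cases have formulas of the same form, for every $Y$ and $q>0$. For $\omega=\ob1_{(d,\infty)}$ with $\ob\le\infty$,
\begin{multline}\label{eq:step}
\phi_q(\theta)=\frac{\ob\,e^{-i\theta d}}{q+\ob-\kappa(\theta)}\\
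\times\exp\Big(\int_0^\infty\frac{e^{-qt}-e^{-(q+\ob)t}}t\,\E[e^{i\theta Y_t}-1;Y_t>0]\,dt\Big).
\end{multline}
For $\ob<\infty$ this is \eqref{eq:phiM} combined with Spitzer's identity. For $\ob=\infty$, read as a limit, it is the classical formula for the supremum of $Y$ on $[0,e_q]$ \cite[Chapter VI]{Ber}. For $\omega(y)=ce^{\gamma y}$,
\begin{equation}\label{eq:exp}
\phi_q(\theta)=\Big(\frac cq\Big)^{i\theta/\gamma}\frac{\pi\theta/\gamma}{\sinh(\pi\theta/\gamma)}
\exp\Big(\int_0^\infty\frac{e^{-qt}}t\,\E[b_\theta(Y_t)-b_\theta(0)]\,dt\Big).
\end{equation}
To see this, take $\ob=ce^{\gamma d}$ in \eqref{eq:levy} and let $d\to\infty$. The rates increase to $ce^{\gamma y}$, so the measures $dF_q$ converge weakly. The constant $b_\theta(0)=i\theta/\gamma$ contributes the factor $(1+\ob/q)^{i\theta/\gamma}$. The remainder $\E[b_\theta(Y_t)-b_\theta(0)]$ is $O(t)$, because $b_\theta$ and its first two derivatives are bounded. So dominated convergence applies.
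\end{remark}

\begin{example}[Exponential claim sizes]
Take premium rate $1$, arrival rate $\lambda$, $\exp(\mu)$ claims with $r:=\mu-\lambda>0$, and $\gamma=1$, $d=0$. With $s=i\theta$, write $\ob-\kappa(\theta)=(\delta+s)(\zeta-s)/(\mu-s)$, where $\delta,\zeta>0$. Factorize $(q+\ob-\kappa)/(q-\kappa)$, apply Frullani's integral and let $q\downarrow0$. This shows that the measure $\int_0^\infty t^{-1}(1-e^{-\ob t})\PP(Y_t\in dy)\,dt$ has density $(e^{-ry}-e^{-\zeta y})/y$ for $y>0$ and $(1-e^{\delta y})/|y|$ for $y<0$. Malmst\'en's integral for $\log\Gamma$ then turns \eqref{eq:levy} into
\[
\phi_0(\theta)=\frac{\mu-s}\mu\,\Gamma(1-s)\,\frac{\Gamma(\delta+s)}{\Gamma(\delta)}\,
\frac{\Gamma(r-s)\,\Gamma(\zeta+1)}{\Gamma(r)\,\Gamma(\zeta+1-s)} .
\]
\end{example}

\subsection{Rates that vanish on the negative half-line}
We now consider the two models exactly as in \cite{BEJ}. Let $Y$ be a compound Poisson process with rate $\lambda$ and positive jumps distributed as $B$, minus a unit drift, with $\rho:=\lambda\E B<1$. Let the bankruptcy rate and the removal rate be $\omega^+:=\omega1_{(0,\infty)}$, and let every removal \emph{empty} the inventory. Denote by $u_-(x)$ the survival probability from surplus $-x$, and by $v_-(x)$ the steady-state inventory density. By \cite[Section 3.1]{BEJ}, the steady-state workload $\tilde W$ of this queue satisfies
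\begin{equation}\label{eq:BEJ}
\big(s-\lambda+\lambda\E e^{-sB}\big)\,\E e^{-s\tilde W}=\int_0^\infty(e^{sy}-1)\,\omega(y)v_-(y)\,dy,\quad\re s=0 .
\end{equation}
So $v_-$ determines the law of $\tilde W$.

\begin{corollary}
In this setting, let $\omega$ be given by \eqref{eq:logistic}, and let $F_0$ be the distribution function with transform \eqref{eq:levy} at $q=0$. For $x>0$,
\[
u_-(x)=\frac{(1-\rho)F_0(-x)}{F_0(0)-\lambda\int_0^\infty\PP(B>y)F_0(-y)\,dy},\qquad
v_-(x)=\frac{(1-\rho)F_0(-x)}{\int_0^\infty y\,\omega(y)F_0(-y)\,dy}.
\]
\end{corollary}

\begin{proof}
Let $R(x)$ be the probability that the surplus climbs from $-x$ to $0$ without bankruptcy. It is the same for $\omega$ and $\omega^+$, and $R(x)\le e^{-\omega(0)x}$. The surplus has no upward jumps, so $F_0(-x)=R(x)F_0(0)$ and $u_-(x)=R(x)u_-(0)$. Here $F_0(0)>0$, since $F_0$ is proper and $\omega$ is bounded. Starting from $0$, the first deficit has defective density $\lambda\PP(B>y)$. Hence $u_-(0)=1-\rho+\lambda\int_0^\infty\PP(B>y)u_-(y)\,dy$, which gives $u_-$.

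For $f\ge0$ put
\[
U_\pm f(x):=\E\int_0^\infty e^{-\int_0^t\omega^+(x\pm Y_s)\,ds}f(x\pm Y_t)\,dt .
\]
Time reversal gives $\int g\,U_-f=\int f\,U_+g$. Take $g=1_{(-1,0)}$, and let $f$ vanish on $(-\infty,0]$. Since $Y$ has no downward jumps, the left side equals $U_-f(0)$ and the right side equals $U_+g(0)\int fR$. By regeneration at removals, $U_-f(0)$ is proportional to $\int fv_-$. So $v_-$ is a multiple of $R$. Dividing \eqref{eq:BEJ} by $s$ and letting $s\to0$ gives $\int_0^\infty y\,\omega(y)v_-(y)\,dy=1-\rho$.
\end{proof}

\section{Analysis for $\omega(\cdot)$ general}\label{sec:general}

Formulas \eqref{eq:levy}, \eqref{eq:step} and \eqref{eq:exp} involve $Y$ only through integrals of its one-dimensional distributions. This includes the prefactor, since
\[
\frac1{q+\ob-\kappa(\theta)}=\int_0^\infty e^{-(q+\ob)t}\,\E e^{i\theta Y_t}\,dt .
\]
We now allow any finite number of such integrals, combined in any smooth way.

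\begin{definition}\label{def:solv}
A \emph{marginal integral} is a functional
\[
\ell(Y)=\int_0^\infty\E f(t,Y_t)\,dt,
\]
where $f$ is a real Borel function with $\int_0^\infty|f(t,0)|\,dt<\infty$, and $|f(t,y)|\le m(t)$ for some $m$ with $\int_0^\infty(t+t^2)m(t)\,dt<\infty$. It is finite for compound Poisson processes without drift.

The rate $\omega$ is \emph{solvable at $q>0$} if the following holds for every $\theta$ in some interval $(0,\theta_0)$. There are marginal integrals $\ell_1,\dots,\ell_r$ and a complex function $\Phi$, of class $C^2$ near $(\ell_1(0),\dots,\ell_r(0))$, such that
\begin{equation}\label{eq:solv}
\phi_q(\theta)=\Phi\big(\ell_1(Y),\dots,\ell_r(Y)\big)
\end{equation}
for all compound Poisson processes $Y$ without drift, with jumps of either sign and sufficiently small jump rate. The number $r$, the $\ell_j$ and $\Phi$ may depend on $\omega$, $q$ and $\theta$ in an arbitrary way.
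\end{definition}

\begin{theorem}\label{thm:main}
A rate $\omega$ is solvable at some $q>0$ if and only if it has one of the forms
\[
\omega(y)=\ob\,1_{\{y>d\}},\qquad \omega(y)=ce^{\gamma y},\qquad \omega(y)=\frac{\ob}{1+e^{-\gamma(y-d)}},
\]
with $\ob,c,\gamma>0$ and $d\in\R$, where $\ob=\infty$ is allowed in the first form. In these cases a formula of type \eqref{eq:solv} holds for all $q>0$, all $\theta$ and all L\'evy processes.
\end{theorem}

The proof rests on the following proposition, which is proved in the appendix.

\begin{proposition}\label{prop:rigid}
Let $G$ be bounded, nondecreasing, right-continuous and not constant, and let
\[
K_\theta(x,y):=\int_\R e^{i\theta t}\,d_t\Big[G(t)\big(G(t-x)+G(t-y)\big)G(t-x-y)\Big].
\]
Suppose that for every $\theta\in(0,\theta_0)$ there are finitely many bounded Borel functions $g,u_j,v_j$ such that
\begin{equation}\label{eq:FE}
K_\theta(x,y)=g(x+y)+\sum_ju_j(x)v_j(y),\qquad x,y\in\R .
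\end{equation}
Then $dG$ is a multiple of a point mass, or of a logistic distribution with some location and scale.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency and the last statement follow from \eqref{eq:levy}, \eqref{eq:step} and \eqref{eq:exp}.

Let $\omega$ be solvable at $q$. We take $\nu=q(\varepsilon\delta_x+\varepsilon'\delta_y)$ with small $\varepsilon,\varepsilon'\ge0$, and compute $\partial_\varepsilon\partial_{\varepsilon'}\phi_q(\theta)$ at $\varepsilon=\varepsilon'=0$ in two ways.

In the Banach algebra of functions of bounded variation, \eqref{eq:CP} has the unique solution
\[
F_q=\sum_{n\ge0}\big[G\,(\varepsilon\Delta_x+\varepsilon'\Delta_y)\big]^nG .
\]
The coefficient of $\varepsilon\varepsilon'$ is $G\Delta_x(G\Delta_yG)+G\Delta_y(G\Delta_xG)$. Its first term, evaluated at $t$, equals
\[
G(t)\big[G(t-x)G(t-x-y)-G(t-x)^2-G(t)G(t-y)+G(t)^2\big].
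\]
So the mixed derivative is $K_\theta(x,y)$ plus a bounded function of $x$ plus a bounded function of $y$.

On the other hand, the derivatives of order $k$ of $\E f(t,Y_t)$ in $(\varepsilon,\varepsilon')$ are bounded by $(2qt)^km(t)$. Hence a marginal integral is $C^2$ in $(\varepsilon,\varepsilon')$. At the origin,
\begin{align*}
\partial_\varepsilon\ell&=q\int_0^\infty t\,[f(t,x)-f(t,0)]\,dt,\\
\partial_\varepsilon\partial_{\varepsilon'}\ell&=q^2\int_0^\infty t^2\,[f(t,x+y)-f(t,x)-f(t,y)+f(t,0)]\,dt .
\end{align*}
The chain rule applied to \eqref{eq:solv} now gives \eqref{eq:FE}.

We have $G(+\infty)=1$ and $g_0:=G(-\infty)\in[0,1)$. Recall that $\omega(y)=q/G(-y)-q$, and apply Proposition~\ref{prop:rigid}. If $dG$ is concentrated at one point, then $\omega$ is a single step. Otherwise $G(x)=g_0+(1-g_0)\sigma(\gamma(x-x_0))$ for some $\gamma>0$ and $x_0\in\R$, and
\[
\omega(y)=\frac{q(1-g_0)\,e^{\gamma(y+x_0)}}{1+g_0\,e^{\gamma(y+x_0)}} .
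\]
This is exponential if $g_0=0$ and logistic if $g_0>0$.
\end{proof}

\begin{remark}
In \cite{AL,BEJ} a company with positive surplus cannot go bankrupt. Among such rates, the single step is the only solvable one. In particular, $\omega(y)=a\max(y,0)$ is not solvable.
\end{remark}

\section{Direct approach}\label{sec:direct}

We return to logistic noise, and work at a fixed time without transforms. Let $S$ be any real random walk with $S_0=0$, and let $S'$ be a copy of it. Let the $\xi_j$ be standard logistic and the $E_j,E_j'$ be $\exp(1)$ distributed. All these are independent. Put
\[
R_l:=\sum_{j=0}^lE_je^{S_j},\qquad R_k':=\sum_{i=0}^kE_i'e^{-S_i'} .
\]
For $n=k+l$, let $Q_{k,l}$ be the $(k+1)$-th largest of the $n+1$ observations $S_j+\xi_j$, $0\le j\le n$. Thus $Q_{0,n}=M_n$ is their maximum and $Q_{n,0}$ their minimum. Let $N_n$ be the number of these observations that exceed the initial one, and let $J_n$ be the index of the largest.

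\begin{theorem}\label{thm:direct}
With standard logistic noise, for all $k,l\ge0$ and $n=k+l$,
\begin{align}
(Q_{k,l},\,S_n)&\eqd(\log R_l-\log R_k',\ S_l+S_k'),\label{eq:factor}\\
(N_n,\,S_n)&\eqd(J_n,\,S_n).\label{eq:SA}
\end{align}
In particular, with $\xi\eqd\xi_0$, $Q'_{k,0}\eqd Q_{k,0}$ and independent terms on each side,
\begin{equation}\label{eq:wendel}
Q_{k,l}+\xi\eqd Q_{0,l}+Q'_{k,0}.
\end{equation}
\end{theorem}

Without noise, \eqref{eq:SA} is Sparre Andersen's equivalence principle and \eqref{eq:wendel} is the Wendel-Port identity.

\begin{proof}
Fix $x\in\R$. Call the index $j$ \emph{high} if $S_j+\xi_j>x$, and \emph{low} otherwise. Given $S$, the labels are independent, and $j$ is high with probability $\sigma(S_j-x)$. Read the labels in the order $n,n-1,\dots$, and move a point of $\mathbb Z^2$ that starts at $(k,l)$. A high label lowers the first coordinate by $1$, and a low label the second. Stop when a coordinate reaches $-1$, which takes at most $n+1$ labels. Then:
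\begin{enumerate}[(a)]
\item $Q_{k,l}\le x$ if and only if it is the second coordinate that reaches $-1$;
\item exactly $k$ of the indices $1,\dots,n$ are high if and only if the path visits $(0,0)$.
\end{enumerate}

Fix one possible path, with successive points $(i_r,j_r)$, $0\le r<m$, before it stops. We have
\[
(S'_{i_r}+S_{j_r})_{0\le r<m}\eqd(S_{n-r})_{0\le r<m},
\]
because both vectors arise from a sum of $n$ i.i.d.\ steps by deleting the terms one at a time in a fixed order. So the joint law of the path and $S_n$ can be generated as follows. Sample $S$ and $S'$, and record $S_l+S_k'$ in place of $S_n$. From $(i,j)$, lower the first coordinate with probability
\[
\sigma(S_i'+S_j-x)=\frac{e^{S_i'}}{e^{S_i'}+e^{x-S_j}},
\]
and otherwise lower the second.

Given $S$ and $S'$, this is the jump chain of a pair of \emph{independent} pure death processes. The first stays in state $i$ for a time $E_i'e^{-S_i'}$, and the second stays in state $j$ for a time $E_je^{S_j-x}$. They reach $-1$ at the times $R_k'$ and $e^{-x}R_l$. By (a), this proves \eqref{eq:factor}. Applying \eqref{eq:factor} to all three order statistics in \eqref{eq:wendel}, and using $\xi\eqd\log(E_0/E_0')$, gives \eqref{eq:wendel}.

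Put $U=R_k'-E_0'$ and $V=R_l-E_0$. The two processes are in state $0$ during $[U,U+E_0')$ and $[e^{-x}V,e^{-x}(V+E_0))$, respectively. These intervals overlap if and only if
\[
\frac V{U+E_0'}<e^x<\frac{V+E_0}U .
\]
Since $\xi_0$ is independent of the other observations, we obtain the event $\{N_n=k\}$ from (b) by integrating over $x$ with respect to $d\sigma(x)$. For bounded Borel $f$ this gives
\begin{align*}
\E[f(S_n);N_n=k]&=\E\Big[f(S_l+S_k')\Big(\frac{V+E_0}{U+V+E_0}-\frac V{U+V+E_0'}\Big)\Big]\\
&=\E\Big[f(S_l+S_k')\,\frac{E_0}{U+V+E_0}\Big].
\end{align*}
Finally, write $\xi_j=\log(E_j/E_j')$. Then $J_n$ is the index that minimizes $E_j'/(E_je^{S_j})$. Given $S$ and the $E_j$, it equals $k$ with probability
\[
\frac{E_k}{\sum_{j<k}E_je^{-(S_k-S_j)}+\sum_{k<j\le n}E_je^{S_j-S_k}+E_k}.
\]
The steps before time $k$, read backwards, and the steps after time $k$ form two independent copies of the walk. So $\E[f(S_n);J_n=k]$ equals the expression above, which proves \eqref{eq:SA}.
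\end{proof}

Passing to continuous time gives the whole law of the accumulated hazard.

\begin{corollary}
Let $Y$ be any L\'evy process and $Y'$ an independent copy. For $\gamma>0$ put $I_t=\int_0^te^{\gamma Y_s}\,ds$ and $I_t'=\int_0^te^{-\gamma Y_s'}\,ds$. For $0<u<t$ and $x\in\R$,
\begin{equation}\label{eq:dassios}
\PP\Big(\int_0^t\sigma\big(\gamma(Y_s-x)\big)\,ds\le u\Big)=\PP\big(I_{t-u}\le e^{\gamma x}I_u'\big).
\end{equation}
Consequently, for the rate \eqref{eq:logistic},
\[
\PP_x(\tau>t)=e^{-\ob t}+\int_0^t\ob e^{-\ob u}\,\PP\big(I_{t-u}\le e^{\gamma(x+d)}I_u'\big)\,du .
\]
\end{corollary}

\begin{proof}
Take $\gamma=1$. The function $\Lambda(x)=\int_0^t\sigma(Y_s-x)\,ds$ decreases continuously and strictly from $t$ to $0$. Apply \eqref{eq:factor} with $S_j=Y_{jt/n}$, $S'_j=Y'_{jt/n}$ and $k=\lfloor nu/t\rfloor$, and let $n\to\infty$. Given $Y$, the fraction of high indices at level $x$ has variance at most $1/n$, and its mean tends to $\Lambda(x)/t$. Hence $Q_{k,l}\to\Lambda^{-1}(u)$ in probability. A similar variance bound shows that $tR_l/n\to I_{t-u}$ and $tR_k'/n\to I_u'$ in probability. Thus $\Lambda^{-1}(u)\eqd\log(I_{t-u}/I_u')$, which is \eqref{eq:dassios}. For the last formula, use $\PP_x(\tau>t)=\E e^{-\ob\Lambda(x+d)}$.
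\end{proof}

The quantile identity of Dassios \cite{Das} corresponds to $\gamma=\infty$ in \eqref{eq:dassios}. We end by showing that the logistic law cannot be replaced.

\begin{corollary}\label{cor:char}
Let the $\xi_j$ be i.i.d.\ with an arbitrary distribution on $\R$, independent of $S$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item For every $\theta$ there are bounded Borel functions $f_n$ such that, for every step distribution and as formal power series,
\[
\sum_{n\ge0}z^n\,\E e^{i\theta M_n}=\E e^{i\theta\xi_0}\cdot\exp\sum_{n\ge1}z^n\,\E f_n(S_n).
\]
\item Identity \eqref{eq:wendel} holds for all $k,l$ and every step distribution.
\item $\xi_0$ is constant, or logistic with some location and scale.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:spitzer} and~\ref{thm:direct} and their classical counterparts, (c) implies (a) and (b).

Let $G$ be the distribution function of $\xi_0$, and let the steps take the two values $x$ and $y$ with probabilities $p$ and $1-p$. The coefficient of $z^2$ in (a) is an identity between quadratic forms in $(p,1-p)$. Comparing the mixed terms gives
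\[
K_\theta(x,y)=\E e^{i\theta\xi_0}\,[2f_2(x+y)+f_1(x)f_1(y)],
\]
which is of the form \eqref{eq:FE}.

In (b) take $k=l=1$. Given the steps $x$ and $y$, in this order, the median $Q_{1,1}$ has distribution function
\[
G_0G_1+G_0G_2+G_1G_2-2G_0G_1G_2,\qquad G_j:=G(\cdot-S_j).
\]
The first three terms have transforms $m(x)$, $m(x+y)$ and $e^{i\theta x}m(y)$, for one bounded function $m$. The transform of the right side of \eqref{eq:wendel} is a product of two linear functionals of the step distribution. Comparing mixed terms again gives \eqref{eq:FE} whenever $\E e^{i\theta\xi_0}\ne0$, hence for all small $\theta$.

In both cases Proposition~\ref{prop:rigid} yields (c).
\end{proof}

\section{Appendix: Analysis of the functional equation}

We prove Proposition~\ref{prop:rigid}. Let $\xi$ be a random variable whose law is proportional to $dG$, and put
\[
\chi(a):=\E e^{ia\xi},\qquad h(a):=\chi(a)/a .
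\]
At the outset we only know that $\chi$ is continuous. We first turn \eqref{eq:FE} into a rank condition on $h$. We then show that this condition makes $h$ meromorphic in $\C$. Finally we distinguish two cases, according to whether $\chi$ has a pole.

\subsection{A kernel of finite rank}
Write $\hat f(a)=\int e^{iat}f(t)\,dt$. Away from the origin, the distribution $\hat G$ is a nonzero constant times $h$. Let $\varphi$ and $\psi$ be Schwartz functions such that $\hat\varphi$ and $\hat\psi$ have disjoint compact supports, containing neither $0$ nor $\theta$. We integrate \eqref{eq:FE} against $\varphi(x)\psi(y)$. The term $g(x+y)$ disappears, because $\varphi*\psi=0$. Moreover,
\[
\iint\varphi(x)\psi(y)\,G(t)G(t-x)G(t-x-y)\,dx\,dy=G(t)\,\big[\varphi*(G\cdot(\psi*G))\big](t).
\]
The Fourier transform of the right side at $\theta$ can be computed from the inside out. By the choice of the supports, $\hat G$ is only needed away from $0$. Adding the term with $x$ and $y$ interchanged, we find
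\[
\iint\varphi(x)\psi(y)K_\theta(x,y)\,dx\,dy=c\,\theta\iint\hat\varphi(a)\hat\psi(b)\,k_\theta(a,b)\,da\,db,
\]
where $c\ne0$ is a constant and
\begin{equation}\label{eq:k}
k_\theta(a,b):=h(\theta-a)h(a-b)h(b)+h(\theta-b)h(b-a)h(a).
\end{equation}
Let $n$ exceed the number of terms of the sum in \eqref{eq:FE}. Take $\varphi_1,\dots,\varphi_n$ and $\psi_1,\dots,\psi_n$, with transforms concentrating at points $a_i$ and $b_j$. The $n\times n$ matrix of the above integrals is singular, and in the limit
\begin{equation}\label{eq:det}
\det\big[k_\theta(a_i,b_j)\big]_{i,j=1}^n=0\quad\text{if all }a_i,b_j\notin\{0,\theta\}\text{ and all }a_i\ne b_j .
\end{equation}

We say that a kernel has \emph{finite rank} if all sufficiently large determinants of this kind vanish, whenever their entries are defined. This property is preserved by sums and by multiplication with a function of one variable. For $\theta_1\ne\theta_2$ put
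\begin{equation}\label{eq:N}
\varrho(a):=\frac{h(\theta_1-a)}{h(\theta_2-a)},\qquad N(a,b):=h(a-b)\big(\varrho(a)-\varrho(b)\big).
\end{equation}
By \eqref{eq:k},
\begin{equation}\label{eq:elim}
N(a,b)=\frac{h(\theta_2-b)k_{\theta_1}(a,b)-h(\theta_1-b)k_{\theta_2}(a,b)}{h(b)\,h(\theta_2-a)\,h(\theta_2-b)} .
\end{equation}
So $N$ has finite rank on any domain where this denominator is finite and nonzero. (The kernel $N$ is that of the commutator of a multiplication and a convolution. Kato \cite{Kat} met the hyperbolic tangent in a study of positive commutators of this kind with rank one. We do not use his results.)

If $[N(a_i,b_j)]$ is a nonsingular matrix of maximal size, with inverse $D$, then bordering it by one row and one column gives
\begin{equation}\label{eq:cross}
N(a,b)=\sum_{i,j}N(a,b_j)\,D_{ji}\,N(a_i,b).
\end{equation}
The same holds for any other kernel of finite rank.

\subsection{Analyticity at the origin}
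Choose $0<\theta_1<\theta_2<\theta_0$ such that $\chi$ has no zero in $[-\theta_2,\theta_2]$, and consider $N$ on $J=(\theta_1,\theta_2)$. The function $\varrho$ is continuous on $J$. It is not constant, being unbounded near $\theta_1$. Let $J'$ be $J$ without the points $a_i,b_j$ of \eqref{eq:cross}. Then
\begin{equation}\label{eq:uv}
\chi(a-b)\,\frac{\varrho(a)-\varrho(b)}{a-b}=u(a)\cdot v(b),\qquad a,b\in J',\ a\ne b .
\end{equation}
Here $u,v:J'\to\C^n$ are continuous, $n\ge1$ is the rank of $N$, and the dot is the bilinear product. The values of $u$ span $\C^n$, as is seen by taking arguments near the $a_i$. The same holds for $v$, with arguments near the $b_j$.

Letting $b\to a$ in \eqref{eq:uv} shows that $\varrho$ is $C^1$ on $J'$, with
\begin{equation}\label{eq:ode1}
\varrho'(a)=u(a)\cdot v(a).
\end{equation}
Next let $\psi\in C_c^\infty(J')$. For $a\in J'$ outside the support of $\psi$,
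\[
u(a)\cdot\int v(b)\psi(b)\,db=\varrho(a)\,(h*\psi)(a)-\big(h*(\varrho\psi)\big)(a).
\]
The right side is $C^1$ in $a$, because $\psi$ and $\varrho\psi$ are $C^1$. For a given $a$, the vectors $\int v\psi$ with such $\psi$ span $\C^n$. So $u$ is $C^1$ on $J'$, and by the same argument so is $v$.

We may now differentiate \eqref{eq:uv} in the direction $(1,1)$, along which $a-b$ is constant. If $\varrho(a)\ne\varrho(b)$, this gives
\begin{equation}\label{eq:ode2}
u'(a)\cdot v(b)+u(a)\cdot v'(b)=u(a)\cdot v(b)\;\frac{\varrho'(a)-\varrho'(b)}{\varrho(a)-\varrho(b)} .
\end{equation}
Fix points $a_i',b_j'\in J'$ such that the $u(a_i')$ and the $v(b_j')$ form two bases of $\C^n$. Choose $a_0\in J'$ with $\varrho'(a_0)\ne0$ and with $\varrho(a_0)$ different from all $\varrho(a_i')$ and $\varrho(b_j')$. This is possible because $\varrho$ is injective near any point where $\varrho'\ne0$.

Use \eqref{eq:ode2} with $b=b_j'$ to solve for $u'$, and with $a=a_i'$ to solve for $v'$. Together with \eqref{eq:ode1}, this is an autonomous first order system for $(\varrho,u,v)$ near $a_0$. Its right side is rational, and regular at $(\varrho,u,v)(a_0)$. Hence $\varrho$, $u$ and $v$ are real analytic near $a_0$. By \eqref{eq:uv},
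\[
\chi(t)=u(a_0+t)\cdot v(a_0)\,\frac t{\varrho(a_0+t)-\varrho(a_0)}
\]
is real analytic at $t=0$.

We recall the following standard fact \cite[Theorem 7.1.1]{Luk}. If $\chi$ is analytic at $0$, then $M(\alpha):=\E e^{\alpha\xi}$ converges in a vertical strip around the imaginary axis, and each finite abscissa of convergence is a singular point of $M$.

\subsection{Continuation to the complex plane}
Put $H(\alpha):=M(\alpha)/\alpha$, so that $h(a)=iH(ia)$. From now on $k_\tau(\alpha,\beta)$, $\varrho(\alpha)$ and $N(\alpha,\beta)$ denote the expressions \eqref{eq:k} and \eqref{eq:N} with $H$ in place of $h$, and with complex $\tau,\tau_1,\tau_2$ in place of $\theta,\theta_1,\theta_2$.

There is one $n$ for which \eqref{eq:det} holds for uncountably many $\theta$. The determinant is meromorphic in all its variables when their real parts are small. So it vanishes identically there. By \eqref{eq:elim}, $N$ has finite rank for small $\tau_1\ne\tau_2$.

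Let $M$ be analytic for $|\re\alpha|<p$, and take $0<\tau_1<\tau_2<p/4$. A nonzero meromorphic function cannot vanish on an open set, so the points in \eqref{eq:cross} may be chosen of modulus less than $p/4$. Then $N(\alpha,\beta)=u(\alpha)\cdot v(\beta)$, where $u$, $v$ and $\varrho$ are meromorphic for $|\re\alpha|<3p/4$. The identity
\[
H(2\alpha)=\frac{u(\alpha)\cdot v(-\alpha)}{\varrho(\alpha)-\varrho(-\alpha)}
\]
continues $H$ meromorphically to $|\re\alpha|<3p/2$. The denominator is not identically zero, as it has a pole at $\alpha=\tau_1$. Repeating this step, we find that $H$ is meromorphic in $\C$.

The determinant identities persist under continuation. So, for every $\tau\in\C$, the kernel $k_\tau$ has finite rank. By \eqref{eq:cross} it is a finite sum of products of a meromorphic function of $\alpha$ and a meromorphic function of $\beta$.

\subsection{The case where $M$ has a pole}
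In this case $\E e^{\alpha\xi}$ has a finite abscissa of convergence, which is a real pole of $M$. Let $p\ne0$ be a real pole of least modulus. Then $\E e^{\alpha\xi}$ converges for $|\re\alpha|<|p|$. Let $m$ be the larger of the orders of the poles of $H$ at $p$ and $-p$, a regular point having order $0$. As $\varepsilon\to0$,
\[
\varepsilon^mH(p+\varepsilon)\to c_1,\qquad\varepsilon^mH(-p-\varepsilon)\to c_2,\qquad(c_1,c_2)\ne(0,0).
\]
Fix $\tau$. By the previous subsection, the poles of $\alpha\mapsto k_\tau(\alpha,\beta)$ lie in a countable set that does not depend on $\beta$. So, for all but countably many $\beta$, the singularities of the two terms in \eqref{eq:k} cancel at $\alpha=\beta+p$:
\[
c_1H(\tau-\beta-p)H(\beta)+c_2H(\tau-\beta)H(\beta+p)=0 .
\]
This is an identity between meromorphic functions of $(\tau,\beta)$. It shows that $c_1$ and $c_2$ are both nonzero, so we may take $p>0$. It also shows that $H(\beta+p)/H(\beta)$ is a function of $\tau-\beta$ alone, and hence a constant. This constant is negative, since $H<0$ on $(-p,0)$ and $H>0$ on $(0,p)$. Write it as $-e^{px_0}$ with $x_0\in\R$. Then
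\[
H(\alpha)\,e^{-x_0\alpha}\sin(\pi\alpha/p)
\]
has period $p$ and is analytic for $|\re\alpha|<p$, so it is entire. It is $O(e^{\pi|\im\alpha|/p})$, because $M$ is bounded for $|\re\alpha|\le p/2$. Its Laurent series in $e^{2\pi i\alpha/p}$ therefore reduces to a constant. Thus
\[
M(\alpha)=e^{x_0\alpha}\,\frac{\pi\alpha/p}{\sin(\pi\alpha/p)},
\]
and $p(\xi-x_0)$ is standard logistic.

\subsection{The case where $M$ is entire}
Now $\E e^{\alpha\xi}$ converges for all $\alpha$. Let $z_-$ and $z_+$ be the endpoints of the support of $\xi$, possibly infinite. Suppose that $z_-<z_+$. We show that the kernel $N$ with $\tau_1=1$ and $\tau_2=0$ has nonsingular matrices of every size, which contradicts \eqref{eq:elim}.

We have $(\log M)'(\alpha)\to z_\pm$ as $\alpha\to\pm\infty$. Hence, as $\alpha\to+\infty$,
\[
\varrho(\alpha)=\frac{H(1-\alpha)}{H(-\alpha)}\to e^{z_-},\qquad
\varrho(-\alpha)=\frac{H(1+\alpha)}{H(\alpha)}\to e^{z_+}.
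\]
For $\alpha>0$ we have $H(\alpha)=\int e^{\alpha t}\,\PP(\xi>t)\,dt$. So
\[
f_\alpha(t):=e^{\alpha t}\sqrt{\PP(\xi>t)/H(2\alpha)}
\]
is a unit vector in $L^2(-\infty,z_+)$. For $t_0<z_+$, its squared norm on $(-\infty,t_0]$ is at most $e^{2\alpha t_0}/M(2\alpha)$, which tends to $0$. Therefore $f_\alpha\to0$ weakly as $\alpha\to\infty$. For $\alpha,\beta>1$,
\[
\frac{-N(\alpha,-\beta)}{\varrho(-\beta)\sqrt{H(2\alpha)H(2\beta)}}
=\langle f_\alpha,f_\beta\rangle\Big(1-\frac{\varrho(\alpha)}{\varrho(-\beta)}\Big).
\]
As $\alpha,\beta\to\infty$, the last factor tends to $1-e^{z_--z_+}\in(0,1]$. Given $n$, choose $\alpha_1<\dots<\alpha_n$ successively, each one large enough. The matrix of the right side, with $\alpha=\alpha_i$ and $\beta=\alpha_j$, is then as close as we wish to $1-e^{z_--z_+}$ times the identity. So $[N(\alpha_i,-\alpha_j)]$ is nonsingular.

This contradiction shows that $z_-=z_+$, so $\xi$ is constant. Proposition~\ref{prop:rigid} is proved. \qed

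\end{document}
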